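# Transferring union bounds from sets to subspaces: a general theorem and its exponential cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum analogues of the union and the intersection of typical sets have so far been constructed one expression at a time. We ask whether every classical union bound has such an analogue. We work in finite dimension and assume that each given projector accepts each hypothesis with probability within $\varepsilon$ of $0$ or $1$. Suppose that a function of these likely outcomes can always be decided with error $k\varepsilon$ in the classical case. We prove that it can be decided with error $(9^k-1)\varepsilon$ in the quantum case, whatever the dimension and the numbers of projectors and hypotheses. An exponential loss is necessary: for a suitable restricted set of outcome patterns of $n$ projectors, the classical constant is $O(\log n)$ and the quantum constant is $\Omega(n/\log^3 n)$. Under the same assumption on the projectors, an intersection of $k$ unions of $k$ projectors has quantum constant $\Theta(k^{3/2})$, against the classical $\Theta(k)$.

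## I. Introduction

A classical decoder is usually described by a combination of typical sets, and its error is estimated by a union bound. Neither step is available for projectors that do not commute. Warsi and Dasgupta [1] consider three such combinations: an intersection, a union, and an intersection of unions. For each they build a projector that imitates it. Other constructions for unions and intersections appear in [2]–[5]. In this paper we ask whether the mere existence of a classical bound implies a quantum one.

Consider first the classical case. Let $\mathcal A_{ij}$, for $i\le n_1$ and $j\le n_2$, be sets, and let $P$ be a distribution under which each of them has probability at least $1-\varepsilon$ or at most $\varepsilon$. Put $\mathcal A^\star:=\bigcap_{j}\bigcup_{i}\mathcal A_{ij}$. If every union contains a likely set, then $P(\mathcal A^\star)\ge 1-n_2\varepsilon$. Otherwise $P(\mathcal A^\star)\le n_1\varepsilon$. Thus the analysis pays for only a few of the $n_1n_2$ sets, and it chooses them according to the hypothesis. In the quantum case the remaining tests cannot simply be ignored, because performing them disturbs the state.

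To state the general problem, let $\Pi_1,\dots,\Pi_n$ be projectors on a finite-dimensional space $\mathcal H$, and let $\varepsilon\in(0,1)$. A state $\rho$ has *pattern* $x\in\{0,1\}^n$ if

$$\big|\mathrm{Tr}[\Pi_i\rho]-x_i\big|\le\varepsilon\qquad\text{for every } i. \tag{1}$$

For example, frequency tests on many copies of a state satisfy (1) when the state stays away from their thresholds. Let $\mathcal X\subseteq\{0,1\}^n$ be the set of patterns that can occur, and let $f:\mathcal X\to\mathcal M$ give the required decision. Every expression in unions, intersections and complements defines such an $f$.

**Definition 1.** An *$\varepsilon$-instance* consists of projectors $\Pi_1,\dots,\Pi_n$ and, for each $x\in\mathcal X$, a state $\rho_x$ with pattern $x$. It is *classical* if all these operators are diagonal in one basis. Its *error* is

$$\min_{\{\Lambda_m\}}\ \max_{x\in\mathcal X}\big(1-\mathrm{Tr}[\Lambda_{f(x)}\rho_x]\big),$$

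where the minimum is over POVMs. Let $K_{\rm q}(f)$ be the least $K$ such that, for every $\varepsilon$, every $\varepsilon$-instance has error at most $K\varepsilon$. Define $K_{\rm cl}(f)$ in the same way using classical instances only.

So $K_{\rm cl}(f)$ is the best constant that any classical argument can give. Measuring all the projectors in turn shows that $K_{\rm cl}(f)\le K_{\rm q}(f)\le 4n$ (Fact 1). Our first result removes the dependence on $n$.

**Theorem 1 (Upper bound).** *Let $k:=K_{\rm cl}(f)$. For any projectors $\Pi_1,\dots,\Pi_n$ on $\mathcal H$ and any $\varepsilon\in(0,1)$, there is a POVM $\{\Lambda_m\}$ such that*

$$\mathrm{Tr}[\Lambda_{f(x)}\rho]\ge 1-(9^k-1)\varepsilon \tag{2}$$

*for every $x\in\mathcal X$ and every state $\rho$ with pattern $x$. If $\mathcal M=\{0,1\}$, the POVM can be taken to be $\{\mathbb I-\Pi^\star,\Pi^\star\}$ for a projector $\Pi^\star$ on $\mathcal H$.*

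The second result shows that the exponential cannot be avoided.

**Theorem 2 (Lower bound).** *There is an absolute constant $c$ such that, for every integer $r\ge2$, there are a set $\mathcal X\subseteq\{0,1\}^n$, a function $f:\mathcal X\to\{0,1\}$ and a $2^{-r}$-instance satisfying*

$$n\le c\,r^3\,2^r, \tag{3}$$

$$K_{\rm cl}(f')\le c\,r\quad\text{for every function $f'$ on }\mathcal X, \tag{4}$$

$$\text{the error of the instance for $f$ is at least }\tfrac12-2^{-r-1}. \tag{5}$$

In this example, classical tests of accuracy $2^{-r}$ identify the entire hypothesis almost surely. Quantum tests of the same accuracy may leave a bit of it almost perfectly hidden. The two theorems give

$$\sup\{K_{\rm q}(f):K_{\rm cl}(f)\le k\}=2^{\Theta(k)}\qquad(k\to\infty).$$

Moreover, (5) gives $(2^r-1)/2\le K_{\rm q}(f)\le4n$. Hence the example has $K_{\rm cl}(f)=O(\log n)$ and $K_{\rm q}(f)=\Omega(n/\log^3n)$. So it can be nearly optimal to pay for all $n$ projectors when classically one pays for logarithmically many.

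A polynomial gap already occurs for the expression with which we began.

**Theorem 3 (Intersection of unions).** *Let $n_1,n_2\ge2$, and let $f(x):=\bigwedge_{j\le n_2}\bigvee_{i\le n_1}x_{ij}$ on $\mathcal X=\{0,1\}^{n_1n_2}$. Then*

$$K_{\rm cl}(f)=\Theta(n_1+n_2),\qquad K_{\rm q}(f)=\Theta(n_1\sqrt{n_2}+n_2).$$

### A. Comparison with previous works

The constructions in [1]–[5] treat particular expressions, and they do not require every projector to be nearly certain on every state. Our theorems therefore do not contain their results. Assumption (1) is what lets us treat every $f$ with an error linear in $\varepsilon$. Our lower bounds hold in spite of this assumption.

Three earlier bounds apply to general $f$ under (1).

- Gao's union bound [6] gives $4D\varepsilon$ if $f$ has a decision tree of depth $D$. This depth is not bounded in terms of $K_{\rm cl}(f)$. For instance, deciding whether $x$ has weight at most $n/3$ or at least $2n/3$ has $K_{\rm cl}(f)=O(1)$ and $D=\Omega(n)$.
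- The pairwise reduction of Cheng and Liu [7], with the sharp constant of Lee and Lami [8], gives $4(|\mathcal X|-1)\varepsilon$.
- The closest result is that of Lin and de Wolf [9] on quantum random access codes. Using [10], they show that the pretty good measurement gets each bit of $x$ wrong with probability at most $2\varepsilon$, on average over the prior. This transfers union bounds whose terms do not depend on the hypothesis.

Theorem 1 allows the terms to depend on the hypothesis, and Theorem 2 shows that this changes the cost from linear to exponential. We know of no earlier bound on $K_{\rm q}$ in terms of $K_{\rm cl}$ alone for general $\mathcal X$.

Several ingredients are borrowed. The weights in (6) are the minimax form of the classical adversary bound [11]–[13]. The block Gram matrix description of the pretty good measurement is standard (see [8]), and (12) is a commutator estimate in the spirit of [14]. The truncated sum in the proof of Lemma 3 is modelled on Grigoriev's argument for parity constraints [15] and on its use with matrix gadgets in monotone complexity [16]. Lemma 4 is a standard isolation argument of the type in [17].

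Section II collects notation and facts. Sections III and IV prove Theorems 1 and 2. Section V treats the intersection of unions. Three auxiliary lemmas are proved in the Appendix.

## II. Notations and Facts

We write $[N]:=\{1,\dots,N\}$. The trace, Hilbert–Schmidt and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. Inverses are taken on the support. Sums over $x,y$ run over ordered pairs, and products of functions on $\mathcal X$ are pointwise.

**Fact 1 (Gao's union bound [6]).** If two-outcome projective measurements $\{P_i,\mathbb I-P_i\}$ are performed in sequence on $\rho$, then the outcomes are $P_1,P_2,\dots$ with probability at least $1-4\sum_i\mathrm{Tr}[(\mathbb I-P_i)\rho]$.

**Fact 2 ([18]).** If $0\prec A\preceq A'$, then $\ln A\preceq\ln A'$.

**Fact 3 (Minimax).** For $x\in\mathcal X$, let $\mathcal S_x$ be a nonempty compact convex set of states. Suppose that for every prior $p$ and every choice of $\rho_x\in\mathcal S_x$, some POVM finds $f(x)$ with average error at most $\eta$. Then one POVM has error at most $\eta$ for every $x$ and every $\rho\in\mathcal S_x$.

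This is the minimax theorem applied to the POVMs and to the compact convex set of tuples $(p_x\rho_x)_x$.

**Fact 4 (Paley [19]).** Let $q\equiv1\pmod 4$ be prime, and let $S(s,t)$ be the Legendre symbol of $s-t$ for $s,t\in\mathbb F_q$. Then $S$ is symmetric, with zero diagonal and entries $\pm1$ elsewhere. Its eigenvalues are $0$, once, and $\pm\sqrt q$, each $(q-1)/2$ times.

**Fact 5.** For $0<t\le m$, we have $\sum_{i\le t}\binom mi\le(em/t)^t$. A sum of independent indicator variables with mean at least $\lambda$ is below $\lambda/2$ with probability at most $e^{-\lambda/8}$.

## III. Proof of Theorem 1

### A. Construction of the measurement

We first put the classical bound in a usable form. Let $W(f)$ be the least value of $\max_x\sum_iw_i(x)$ over weights $w_i(x)\ge0$ such that

$$\sum_{i:\,x_i\ne y_i}\min\{w_i(x),w_i(y)\}\ge1\qquad\text{whenever }f(x)\ne f(y). \tag{6}$$

**Lemma 1.** $W(f)\le K_{\rm cl}(f)\le2W(f)$.

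*Proof.* See Appendix A. ∎

Fix weights satisfying (6) with $\sum_iw_i(x)\le k$ for all $x$. Discard the patterns that no state has. In view of Fact 3, fix a prior $p$ and states $\rho_x$ with pattern $x$, and restrict $\mathcal X$ to the support of $p$.

Put $\bar\rho:=\sum_xp_x\rho_x$. We perform the pretty good measurement $\{\bar\rho^{-1/2}p_y\rho_y\bar\rho^{-1/2}\}_y$, completed arbitrarily on the kernel of $\bar\rho$, and output $f(y)$. To analyse it, define

$$V:=\sum_x\langle x|\otimes\sqrt{p_x\rho_x},\qquad M:=\sqrt{V^\dagger V}=V^\dagger\bar\rho^{-1/2}V .$$

The operator $M$ acts on $\mathbb C^{\mathcal X}\otimes\mathcal H$ and has blocks $M_{xy}=\sqrt{p_x\rho_x}\,\bar\rho^{-1/2}\sqrt{p_y\rho_y}$. Hence the joint distribution of the hypothesis $x$ and the outcome $y$ is

$$\pi(x,y)=\|M_{xy}\|_2^2 .$$

It is symmetric, and both marginals equal $p$. For $u:\mathcal X\to\mathbb R$, let

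$$\mathcal E(u):=\frac12\sum_{x,y}\pi(x,y)\big(u(x)-u(y)\big)^2,\qquad \|u\|_p^2:=\sum_xp_xu(x)^2,$$

$$Q(u):=\mathcal E(u)+\varepsilon\|u\|_p^2 .$$

Finally, put $\chi_i(x):=2x_i-1$.

### B. Proof for the properties of the measurement

The quantum states enter only through the next lemma. For constant $u$ it says that each bit is decoded well on average, as in [9]. We need it for all $u$.

**Lemma 2.** *For every $i$ and every $u:\mathcal X\to\mathbb R$,*

$$Q(\chi_iu)\le9\,Q(u). \tag{7}$$

*Proof.* We first show that, for $u\ge0$,

$$\sum_{x_i\ne y_i}\pi(x,y)u(x)u(y)\le4Q(u). \tag{8}$$

Let $D:=\mathrm{diag}(u)\otimes\mathbb I$ and $R:=\mathrm{diag}(\chi_i)\otimes\mathbb I$. Write $V=UM$ with $U$ a partial isometry, and let $O:=U^\dagger(2\Pi_i-\mathbb I)U$. This is a Hermitian contraction. We have $\|MD\|_2=\|u\|_p$, and (1) gives

$$\mathrm{Tr}[DMOMDR]=\sum_xp_xu(x)^2\chi_i(x)\,\mathrm{Tr}[(2\Pi_i-\mathbb I)\rho_x]\ge(1-2\varepsilon)\|u\|_p^2 .$$

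Expanding the square, we obtain

$$\|OMD-MDR\|_2^2\le4\varepsilon\|u\|_p^2 . \tag{9}$$

Next we replace $MD$ by the positive operator $Y:=D^{1/2}MD^{1/2}$. By the symmetry of $\pi$,

$$\|MD-Y\|_2^2=\frac12\sum_{x,y}\pi(x,y)\big(u(x)+u(y)\big)\Big(\sqrt{u(x)}-\sqrt{u(y)}\Big)^2\le\mathcal E(u). \tag{10}$$

From (9), (10) and the triangle inequality,

$$\|OY-YR\|_2^2\le\Big(2\sqrt\varepsilon\,\|u\|_p+2\sqrt{\mathcal E(u)}\Big)^2\le8Q(u). \tag{11}$$

Now use an eigenbasis of $Y$, with eigenvalues $\lambda_a\ge0$. The $(a,b)$ entries of $OY-YR$ and of its adjoint $YO-RY$ are

$$s=\lambda_bO_{ab}-\lambda_aR_{ab},\qquad t=\lambda_aO_{ab}-\lambda_bR_{ab}.$$

Since $\lambda_bt-\lambda_as=(\lambda_a^2-\lambda_b^2)R_{ab}$, we get $|(\lambda_a-\lambda_b)R_{ab}|\le\max\{|s|,|t|\}$. Squaring and summing gives

$$\|YR-RY\|_2^2\le2\,\|OY-YR\|_2^2 . \tag{12}$$

Computed block by block, the left side of (12) is four times the left side of (8). So (11) and (12) prove (8).

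For a general real $u$,

$$Q(\chi_iu)-Q(u)=2\sum_{x_i\ne y_i}\pi(x,y)u(x)u(y)\overset{a}{\le}8Q(|u|)\overset{b}{\le}8Q(u),$$

where $a$ follows from (8), and $b$ from $\mathcal E(|u|)\le\mathcal E(u)$. ∎

The weights may vary sharply with $x$, so we have no useful estimate of $Q(\sqrt{w_i})$. We therefore take the logarithm of (7). This turns the factor $9$ into an additive term that is the same for every unit vector.

*Proof of (2).* Let $F:\mathcal X\to\{\pm1\}$ be any function of $f(x)$, and define

$$e(x):=\sum_{y:\,F(y)\ne F(x)}\pi(x,y),\qquad\eta:=\sum_xe(x),\qquad\nu(x):=2e(x)+\varepsilon p_x .$$

Thus $\eta$ is the probability that the measurement gets $F$ wrong. The matrix of the form $Q$ is $\mathbf Q=(1+\varepsilon)\,\mathrm{diag}(p)-\pi$. It is positive definite, and it satisfies $\mathbf QF=\nu F$ and $Q(1)=\varepsilon$. Put

$$A:=\mathrm{diag}(\nu)^{-1/2}\,\mathbf Q\,\mathrm{diag}(\nu)^{-1/2},\qquad B:=\ln A,\qquad g:=\sqrt{\frac{\nu}{2\eta+\varepsilon}} .$$

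Then $g$ is a unit vector, and

$$A(Fg)=Fg,\qquad g^TAg=\frac{\varepsilon}{2\eta+\varepsilon}. \tag{13}$$

The off-diagonal entries of $B$ are nonpositive. Indeed, for $\lambda>\|A\|_\infty$ the matrix $Z:=\mathbb I-A/\lambda$ has nonnegative entries and spectrum in $(0,1)$, and $B=(\ln\lambda)\mathbb I-\sum_{j\ge1}Z^j/j$.

Let $X_i:=\mathrm{diag}(\chi_i)$. Lemma 2 says that $X_iAX_i\preceq9A$. By Fact 2,

$$X_iBX_i-B\preceq(\ln9)\,\mathbb I. \tag{14}$$

With $v_i:=g\sqrt{w_i}$, we obtain

$$
\begin{aligned}
k\ln9&\overset{a}{\ge}\sum_iv_i^T(X_iBX_i-B)v_i\\
&\overset{b}{=}2\sum_{x\ne y}|B_{xy}|\,g(x)g(y)\sum_{i:\,x_i\ne y_i}\sqrt{w_i(x)w_i(y)}\\
&\overset{c}{\ge}2\sum_{F(x)\ne F(y)}|B_{xy}|\,g(x)g(y)\\
&\overset{d}{=}(Fg)^TB(Fg)-g^TBg\\
&\overset{e}{\ge}\ln\Big(1+\frac{2\eta}{\varepsilon}\Big).
\end{aligned}
$$

Here $a$ follows from (14) and $\sum_i\|v_i\|^2\le k$. Steps $b$ and $d$ use the sign of the off-diagonal entries of $B$, and $c$ uses (6). Step $e$ follows from (13), which gives $B(Fg)=0$, and from Jensen's inequality $g^TBg\le\ln(g^TAg)$. Therefore

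$$\eta\le\tfrac12(9^k-1)\varepsilon . \tag{15}$$

Now choose $F$ by giving each value of $f$ an independent uniform sign. The mean of $\eta$ is half the probability that $f(y)\ne f(x)$. That probability is thus at most $(9^k-1)\varepsilon$, and Fact 3 gives (2).

If $f$ is binary, then (15) and Fact 3 give a POVM $\{\Lambda_0,\Lambda_1\}$ with half this error. Let $\Pi^\star$ be the spectral projector of $\Lambda_1$ for $[1/2,1]$. Then $\Pi^\star\preceq2\Lambda_1$ and $\mathbb I-\Pi^\star\preceq2\Lambda_0$, so $\Pi^\star$ satisfies (2). ∎

**Remark 1.** Step $c$ needs (6) only with the geometric mean in place of the minimum. So $k$ in Theorem 1 may be replaced by the value of this relaxed problem, which is the minimax form of the positive-weight quantum adversary bound [12].

## IV. Proof of Theorem 2

### A. Construction of the states and the projectors

The construction has two stages. The first produces many vectors in a small space, any two of which are told apart by a constant fraction of a short list of projectors.

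**Lemma 3.** *There are absolute constants $\gamma,c_0>0$ with the following property. For every integer $r\ge1$, there are unit vectors $\{|\psi_\alpha\rangle\}_{\alpha\in\mathcal C}$ in $\mathbb C^d$, with $d\le4^{-r}|\mathcal C|$, and projectors $P_1,\dots,P_L$, with $L\le c_0r$, such that for every ordered pair $\alpha\ne\alpha'$ at least $\gamma L$ indices $\ell$ satisfy*

$$\|P_\ell\psi_\alpha\|^2\ge1-2^{-r}\qquad\text{and}\qquad P_\ell\psi_{\alpha'}=0 .$$

*Proof.* See Appendix B. ∎

These projectors need not satisfy (1). Let $\tau_\ell(\alpha):=1$ if $\|P_\ell\psi_\alpha\|^2\ge1-2^{-r}$, let $\tau_\ell(\alpha):=0$ if $P_\ell\psi_\alpha=0$, and let $\tau_\ell(\alpha):=*$ otherwise. The second stage removes the value $*$. It uses the following lemma, where $N:=2^r$ and $T:=20r$.

**Lemma 4.** *Let $r\ge2$ and $\kappa\in[r]$. There are $T$ partitions of $[N]$, each with at most $2^{\kappa+4}$ parts, such that every $\Delta\subseteq[N]$ with $1\le|\Delta|\le2^\kappa$ meets at least $T|\Delta|/2$ of the parts in exactly one point. Parts are counted with multiplicity.*

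*Proof.* See Appendix C. ∎

Let $\mathcal J_\kappa$ be the list of all the nonempty parts of these partitions.

*The states.* A hypothesis is a tuple $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_N)\in\mathcal C^N$. Write $\boldsymbol\alpha_{-j}$ for the tuple without its $j$-th entry. The space $\mathcal H$ has one block $\mathbb C^d$ for each pair $(j,\boldsymbol\alpha_{-j})$, and

$$\rho_{\boldsymbol\alpha}:=\frac1N\sum_{j=1}^N|j,\boldsymbol\alpha_{-j}\rangle\langle j,\boldsymbol\alpha_{-j}|\otimes|\psi_{\alpha_j}\rangle\langle\psi_{\alpha_j}| .$$

*The patterns.* For each $J\in\mathcal J_\kappa$, choose distinct nonzero vectors $\{h_j\}_{j\in J}$ in a vector space $E_J$ over $\mathbb F_2$ with $|E_J|\le2|J|$, as in a Hamming code. For $\ell\in[L]$, define a syndrome and a parity by

$$\mathrm{syn}_{\ell,J}(\boldsymbol\alpha):=\sum_{j\in J:\ \tau_\ell(\alpha_j)=*}h_j,\qquad\mathrm{par}_{\ell,J}(\boldsymbol\alpha):=\big|\{j\in J:\tau_\ell(\alpha_j)=1\}\big|\bmod2 .$$

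There is one test for each $i=(\kappa,J,\ell,s)$ with $\kappa\in[r]$, $J\in\mathcal J_\kappa$, $\ell\in[L]$ and $s\in E_J$. Its intended outcome is

$$x_i(\boldsymbol\alpha):=\begin{cases}\mathrm{par}_{\ell,J}(\boldsymbol\alpha)&\text{if }\mathrm{syn}_{\ell,J}(\boldsymbol\alpha)=s,\\0&\text{otherwise.}\end{cases}$$

Let $\mathcal X$ be the set of all the strings $x(\boldsymbol\alpha)$.

*The projectors.* Each $\Pi_i$ is block diagonal. For the block $(j,\boldsymbol\alpha_{-j})$, let $s'$ and $\beta$ be the syndrome and the parity computed from the positions in $J\setminus\{j\}$. On this block, $\Pi_i$ is defined as follows.

1. If $j\notin J$, it is $\beta\,\mathbb I$ when $s=s'$, and $0$ otherwise.
2. If $j\in J$ and $s=s'$, it is $P_\ell$ when $\beta=0$, and $\mathbb I-P_\ell$ when $\beta=1$.
3. If $j\in J$ and $s=s'+h_j$, it is $\beta\,\mathbb I$.
4. In all other cases it is $0$.

### B. Proof for the properties of the instance

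*Proof that $\rho_{\boldsymbol\alpha}$ has pattern $x(\boldsymbol\alpha)$ with $\varepsilon=2^{-r}$.* Fix $i=(\kappa,J,\ell,s)$ and put $s_0:=\mathrm{syn}_{\ell,J}(\boldsymbol\alpha)$. The state is spread equally over $N$ blocks. The blocks with $j\notin J$ give the intended outcome with certainty.

Suppose $s_0=s$, and let $j\in J$. If $\tau_\ell(\alpha_j)\ne*$, then case 2 applies. The outcome is $\beta\oplus\tau_\ell(\alpha_j)=x_i(\boldsymbol\alpha)$ with probability at least $1-2^{-r}$. If $\tau_\ell(\alpha_j)=*$, then case 3 applies, and the outcome is $\beta=x_i(\boldsymbol\alpha)$.

Suppose $s_0\ne s$, so that $x_i(\boldsymbol\alpha)=0$. For $j\in J$ we have $\{s',s'+h_j\}=\{s_0,s_0+h_j\}$. Hence case 4 applies unless $h_j=s+s_0$. This happens for at most one $j$, so the error is at most $1/N=2^{-r}$.

*Proof of (3).* The parts of one partition satisfy $\sum_J|E_J|\le2N$. Therefore $n\le r\cdot T\cdot L\cdot2N\le40c_0r^32^r$.

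*Proof of (4).* Define

$$w_i(\boldsymbol\alpha):=\frac{4}{2^\kappa T\gamma L}\quad\text{if }\mathrm{syn}_{\ell,J}(\boldsymbol\alpha)=s,\qquad w_i(\boldsymbol\alpha):=0\quad\text{otherwise}.$$

For each $(\kappa,J,\ell)$, exactly one $s$ has nonzero weight. Since $|\mathcal J_\kappa|\le2^{\kappa+4}T$, we get $\sum_iw_i(\boldsymbol\alpha)\le64r/\gamma$.

Let $\boldsymbol\alpha\ne\boldsymbol\alpha'$ differ on the set $\Delta$, and choose $\kappa\in[r]$ with $2^{\kappa-1}\le|\Delta|\le2^\kappa$. By Lemma 4, at least $2^\kappa T/4$ sets $J\in\mathcal J_\kappa$ contain exactly one point $j$ of $\Delta$. For each such $J$, Lemma 3 gives at least $\gamma L$ indices $\ell$ with $\tau_\ell(\alpha_j)=1$ and $\tau_\ell(\alpha'_j)=0$.

For these pairs $(J,\ell)$, the two hypotheses have a common syndrome $s$ and opposite parities. So the test $(\kappa,J,\ell,s)$ has different intended outcomes on them, and both give it weight $4/(2^\kappa T\gamma L)$. These weights add up to at least $1$.

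Thus $\boldsymbol\alpha\mapsto x(\boldsymbol\alpha)$ is injective, and (6) holds for every pair of distinct patterns. Lemma 1 gives $K_{\rm cl}(f')\le128r/\gamma$ for every $f'$.

*Proof of (5).* For signs $\zeta:\mathcal C\to\{\pm1\}$, let $\Xi:=|\mathcal C|^{-1}\sum_\alpha\zeta(\alpha)|\psi_\alpha\rangle\langle\psi_\alpha|$. For independent uniform signs, $\mathbb E\|\Xi\|_2^2=1/|\mathcal C|$. So we can fix $\zeta$ such that

$$\|\Xi\|_1\le\sqrt d\,\|\Xi\|_2\le\sqrt{d/|\mathcal C|}\le2^{-r}.$$

Define $f$ by $(-1)^{f(x(\boldsymbol\alpha))}:=\prod_j\zeta(\alpha_j)$, and let $\boldsymbol\alpha$ be uniform. Each of the $N|\mathcal C|^{N-1}$ blocks of $\Theta:=\mathbb E\big[(-1)^{f(x(\boldsymbol\alpha))}\rho_{\boldsymbol\alpha}\big]$ equals $\pm\Xi/(N|\mathcal C|^{N-1})$. Hence $\|\Theta\|_1\le2^{-r}$. Any POVM therefore has average error

$$\tfrac12-\tfrac12\mathrm{Tr}[(\Lambda_0-\Lambda_1)\Theta]\ge\tfrac12-2^{-r-1}.\qquad∎$$

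**Remark 2.** Add to $\mathcal H$ an orthogonal, error-free state for each string outside $\mathcal X$. The result is a quantum random access code for $\{0,1\}^n$ with error $2^{-r}$. Suppose one measurement outputs a string in which, for every $x$, each bit is wrong with probability at most $\varepsilon'$. Its outcome distributions form a classical $\varepsilon'$-instance, so (4) and (5) force $\varepsilon'=\Omega(1/r)$. In particular, Conjecture 1 of [9], which would give $\varepsilon'\le2^{1-r}$, fails for this code when $r$ is large.

## V. Intersection of Unions

We now prove Theorem 3. We call $\{\Pi_{ij}\}_{i\le n_1}$ the $j$-th group, and we put $t:=1/(2\sqrt{n_2})$.

### A. The classical constant

If $f(x)=1$, put weight $1$ on a single $1$ in each group. If $f(x)=0$, put weight $1$ on every position of one all-zero group. These weights satisfy (6).

Conversely, (6) forces weight at least $1$ on every position whose flip changes $f$. Some pattern has $n_1$ such positions, and another has $n_2$. So $W(f)=\max\{n_1,n_2\}$, and Lemma 1 gives $K_{\rm cl}(f)=\Theta(n_1+n_2)$.

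### B. Achievability

Let $H_j:=\sum_i\Pi_{ij}$, and let $E_j$ be its spectral projector for $[0,t]$. Let $\rho$ have pattern $x$. If the $j$-th group of $x$ is zero, Markov's inequality gives

$$\mathrm{Tr}[(\mathbb I-E_j)\rho]\le n_1\varepsilon/t .$$

Suppose instead that the group has $w\ge1$ ones, and put $H':=\sum_{i:\,x_{ij}=0}\Pi_{ij}$. Then

$$
\begin{aligned}
(w-t)\|E_j\sqrt\rho\|_2&\le\|E_j(w\mathbb I-H_j)\sqrt\rho\|_2\\
&\overset{a}{\le}\sum_{i:\,x_{ij}=1}\|(\mathbb I-\Pi_{ij})\sqrt\rho\|_2+\|E_j\sqrt{H'}\|_\infty\|\sqrt{H'}\sqrt\rho\|_2\\
&\overset{b}{\le}w\sqrt\varepsilon+\sqrt{tn_1\varepsilon},
\end{aligned}
$$

where $a$ is the triangle inequality, and $b$ follows from (1) and $E_jH'E_j\preceq E_jH_jE_j\preceq t\,\mathbb I$. As $t\le1/2$, this gives $\mathrm{Tr}[E_j\rho]\le8(1+tn_1)\varepsilon$.

Measure $\{E_j,\mathbb I-E_j\}$ for $j=1,2,\dots$. Output $0$ as soon as an outcome $E_j$ occurs, and output $1$ if none does. Apply Fact 1 up to the first zero group of $x$, or to all the groups if there is none. We obtain

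$$K_{\rm q}(f)\le4\big(8n_2(1+tn_1)+n_1/t\big)=32n_2+24n_1\sqrt{n_2}.$$

### C. Converse

Let $\mathcal Y$ be the set of patterns with exactly one $1$ in each group. Let $\mathcal Z$ be the set of patterns obtained from these by erasing one $1$. Then $f=1$ on $\mathcal Y$ and $f=0$ on $\mathcal Z$, and $|\mathcal Z|=n_2|\mathcal Y|/n_1$.

The space $\mathcal H$ is a direct sum of two kinds of blocks.

- For each pattern $x$ there is a vector $|x\rangle$, on which $\Pi_{ij}$ acts as $x_{ij}$.
- For each $z\in\mathcal Z$, with zero group $j$, and each pair $i<i'$, there is a qubit. On it, $\Pi_{ij}$ and $\Pi_{i'j}$ project onto $\sqrt{1-t}\,|0\rangle+\sqrt t\,|1\rangle$ and $\sqrt{1-t}\,|0\rangle-\sqrt t\,|1\rangle$ respectively. Every other projector acts as the corresponding bit of $z$.

Assign the first of these two vectors to the pattern in $\mathcal Y$ obtained from $z$ by setting the bit $(i,j)$. Assign the second to the pattern obtained by setting $(i',j)$.

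For $y\in\mathcal Y$, the mixed state $\rho_y$ has weight $\varepsilon$ on each vector assigned to $y$. For $z\in\mathcal Z$, the mixed state $\rho_z$ has weight $\varepsilon/(tn_1)$ on the vector $|1\rangle$ of each of its qubits. For every pattern $x$, the remaining weight of $\rho_x$ is on $|x\rangle$. These are states when $\varepsilon$ is small enough.

On $\rho_y$, each projector errs on at most one qubit. On $\rho_z$, each projector errs with probability at most $(n_1-1)t\cdot\varepsilon/(tn_1)\le\varepsilon$. So this is an $\varepsilon$-instance.

Give $\mathcal Y$ and $\mathcal Z$ prior probability $1/2$ each, spread uniformly. On each qubit, the two weighted averages of the states are

$$\frac{\varepsilon}{|\mathcal Y|}\big((1-t)|0\rangle\langle0|+t|1\rangle\langle1|\big)\qquad\text{and}\qquad\frac{\varepsilon}{2tn_1|\mathcal Z|}|1\rangle\langle1|=\frac{2t\varepsilon}{|\mathcal Y|}|1\rangle\langle1| .$$

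Both dominate $(t\varepsilon/|\mathcal Y|)|1\rangle\langle1|$. Every POVM therefore has average error at least

$$|\mathcal Z|\binom{n_1}2\frac{t\varepsilon}{|\mathcal Y|}=\frac{(n_1-1)\sqrt{n_2}}4\,\varepsilon .$$

Together with $K_{\rm q}(f)\ge K_{\rm cl}(f)\ge n_2$, this proves Theorem 3. ∎

**Remark 3.** The restriction to a subset $\mathcal X$ in Theorem 2 is needed. A binary $f$ on all of $\{0,1\}^n$ has a decision tree of depth at most $\mathrm{bs}(f)^3$, where $\mathrm{bs}$ is block sensitivity [20]. Condition (6) gives $\mathrm{bs}(f)\le W(f)$. So Fact 1 yields $K_{\rm q}(f)\le4K_{\rm cl}(f)^3$ for such $f$.

## VI. Conclusion

When every test is nearly certain on every hypothesis, each classical error bound $k\varepsilon$ has a quantum counterpart that depends only on $k$ and $\varepsilon$. The worst-case constant is $2^{\Theta(k)}$. We have not determined the base of this exponential, and the constant $c$ in our construction is very large. For binary functions on the whole cube the loss is polynomial. Its exponent lies between $3/2$ and $3$ by Theorem 3 and Remark 3, and its value remains open.

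## VII. Appendix

### A. Proof of Lemma 1

For given weights, put $d_x(z):=\sum_{i:\,z_i\ne x_i}w_i(x)$.

Take optimal weights in (6). Then $d_x(z)+d_y(z)\ge1$ for every $z$ whenever $f(x)\ne f(y)$. In a classical instance, measure all the projectors to obtain $z$. Output $f(y)$ for any $y$ with $d_y(z)<1/2$, or an arbitrary value if there is no such $y$. Under the hypothesis $x$, this fails only if $d_x(z)\ge1/2$. By Markov's inequality, that has probability at most $2W(f)\varepsilon$. So $K_{\rm cl}(f)\le2W(f)$.

For the other inequality, let $k:=K_{\rm cl}(f)$ and take $\varepsilon$ with $2k\varepsilon<1$. Let $\mathcal S_x$ be the set of distributions of $z\in\{0,1\}^n$ with $\Pr\{z_i\ne x_i\}\le\varepsilon$ for all $i$. By Fact 3, one randomized decoder has error at most $k\varepsilon$ on all these sets. Let $e_x(z)$ be the probability that it does not output $f(x)$ on the input $z$.

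Linear programming duality, applied to $\max_{P\in\mathcal S_x}\mathbb E_P[e_x]$, gives numbers $c_x$ and $w_i(x)\ge0$ such that

$$e_x(z)\le c_x+d_x(z)\ \text{ for all }z,\qquad c_x+\varepsilon\sum_iw_i(x)\le k\varepsilon .$$

Taking $z=x$ shows that $c_x\ge0$. Hence $\sum_iw_i(x)\le k$ and $c_x\le k\varepsilon$.

Let $f(x)\ne f(y)$. Put $z_i:=x_i$ if $w_i(x)\ge w_i(y)$, and $z_i:=y_i$ otherwise. Then

$$1\le e_x(z)+e_y(z)\le2k\varepsilon+\sum_{i:\,x_i\ne y_i}\min\{w_i(x),w_i(y)\}.$$

So $W(f)\le k/(1-2k\varepsilon)$. Now let $\varepsilon\to0$. ∎

### B. Proof of Lemma 3

*Parameters.* For a prime $q\equiv1\pmod4$, put $\mu:=q^{-1/2}$, $\delta:=q^{-1/10}$ and $C:=\lceil q^{2/5}\rceil$. Fix $q$, independently of $r$, so large that

$$\Big(\frac{eq}\delta\Big)^\delta\le\frac54,\qquad\delta^3C\ge48\ln q,\qquad24eC\mu\le\frac14,\qquad(3eCq)^{\frac1{3q}}\,\frac{q+1}2\le\frac{3q}5 . \tag{16}$$

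Let $m:=3qr$. Let $\mathcal C\subseteq\mathbb F_q^m$ be a maximal set of words at pairwise distance greater than $\delta m$. The balls of radius $\delta m$ around its words cover $\mathbb F_q^m$. By Fact 5 and (16),

$$|\mathcal C|\ge q^m(eq/\delta)^{-\delta m}\ge(4q/5)^m .$$

We write $\alpha(j)$ for the $j$-th symbol of $\alpha\in\mathcal C$.

*Random checks.* For each $v\in[Cm]$, let $\partial v\in\mathbb F_2^m$ be the sum of three uniformly random standard basis vectors. For each $v$ and each $\alpha\in\mathcal C$, choose a uniform sign $\sigma_v(\alpha)$. All these choices are independent. We identify vectors in $\mathbb F_2^m$ with their supports, and put $\partial U:=\sum_{v\in U}\partial v$ for $U\subseteq[Cm]$.

With $S$ as in Fact 4, say that $v$ *separates* $\alpha$ and $\alpha'$ if

$$\sigma_v(\alpha)\sigma_v(\alpha')\prod_{j\in\partial v}S\big(\alpha(j),\alpha'(j)\big)=-1 . \tag{17}$$

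This requires $\alpha(j)\ne\alpha'(j)$ for all $j\in\partial v$. We claim that some choice of the checks has both of the following properties.

(i) Any two distinct words of $\mathcal C$ are separated by at least $\delta^3Cm/4$ checks.

(ii) $\sum_{|U|=r}\mu^{|\partial U|}\le2^{-r}$.

For a fixed pair of words, the checks separate it independently, each with probability at least $\delta^3/2$. By Fact 5 and (16), property (i) fails with probability at most $q^{2m}e^{-\delta^3Cm/16}\le q^{-m}$.

For (ii), fix $U$ with $|U|=r$, and add the $3r$ basis vectors of $\partial U$ one at a time. Each step lowers the weight by one with conditional probability at most $3r/m=\mu^2$, and otherwise raises it by one. Hence $\mathbb E\,\mu^{|\partial U|}\le(2\mu)^{3r}$. The sum in (ii) therefore has mean at most

$$(3eCq)^r(2\mu)^{3r}=(24eC\mu)^r\le4^{-r}.$$

So (ii) fails with probability at most $2^{-r}$. As $q^{-m}+2^{-r}<1$, the claim follows. Fix such a choice.

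*The vectors.* Let $\Gamma_0:=\mathbb I+\mu S$, and let $\Gamma_1$ be the $q\times q$ matrix with all entries equal to $\mu$. By Fact 4, both are positive semidefinite of rank at most $(q+1)/2$. For $s\ne t$, exchanging $\Gamma_0$ and $\Gamma_1$ multiplies the $(s,t)$ entry by $S(s,t)$. For $U\subseteq[Cm]$, define

$$G_U(\alpha,\alpha'):=\prod_{v\in U}\sigma_v(\alpha)\sigma_v(\alpha')\ \prod_{j=1}^m\Gamma_{(\partial U)_j}\big(\alpha(j),\alpha'(j)\big).$$

By (17),

$$G_{U\triangle\{v\}}(\alpha,\alpha')=-G_U(\alpha,\alpha')\qquad\text{whenever $v$ separates $\alpha$ and $\alpha'$}. \tag{18}$$

Up to conjugation by signs, $G_U$ is a principal submatrix of a tensor product of positive semidefinite matrices. So it is the Gram matrix of vectors $\{\phi_{\alpha,U}\}_\alpha$ in dimension at most $((q+1)/2)^m$, and $\|\phi_{\alpha,U}\|^2=\mu^{|\partial U|}$. Put

$$\phi_\alpha:=\bigoplus_{|U|\le r}\phi_{\alpha,U},\qquad\psi_\alpha:=\phi_\alpha/\|\phi_\alpha\| .$$

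The component $U=\emptyset$ shows that $\|\phi_\alpha\|\ge1$. By Fact 5 and (16), the total dimension satisfies

$$d\le(3eCq)^r\Big(\frac{q+1}2\Big)^m\le\Big(\frac{3q}5\Big)^m\le\Big(\frac34\Big)^m|\mathcal C|\le4^{-r}|\mathcal C| .$$

*The projectors.* Let $\phi_\alpha^v$ be obtained from $\phi_\alpha$ by keeping only the components with $|U\cup\{v\}|\le r$. Every deleted component has $|U|=r$, so (ii) gives

$$\|\phi_\alpha-\phi_\alpha^v\|^2\le2^{-r}. \tag{19}$$

The retained sets are paired by $U\mapsto U\triangle\{v\}$. Hence (18) gives

$$\langle\phi_\alpha^v|\phi_{\alpha'}\rangle=0\qquad\text{whenever $v$ separates $\alpha$ and $\alpha'$}. \tag{20}$$

Call $(\alpha|_{\partial v},\sigma_v(\alpha))$ the *view* of $\alpha$ at $v$. Each check has at most $2q^3$ possible views. For each $v$ and each view $\lambda$, let $P_{v,\lambda}$ project onto the span of the vectors $\phi_\alpha^v$ for which $\alpha$ has view $\lambda$ at $v$. The number of these projectors is $L\le2q^3Cm=6q^4Cr$.

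Suppose $v$ separates $\alpha$ and $\alpha'$, and let $\lambda$ be the view of $\alpha$ at $v$. By (19) and $\|\phi_\alpha\|\ge1$, we have $\|P_{v,\lambda}\psi_\alpha\|^2\ge1-2^{-r}$. Condition (17) depends only on the two views, so $v$ separates $\alpha'$ from every word with view $\lambda$. By (20), $P_{v,\lambda}\psi_{\alpha'}=0$.

By (i), the lemma holds with $\gamma:=\delta^3/(8q^3)$ and $c_0:=6q^4C$. ∎

### C. Proof of Lemma 4

Form each partition by placing every point of $[N]$ independently and uniformly in one of $2^{\kappa+4}$ bins. Fix $\Delta$ with $h:=|\Delta|\le2^\kappa$, and reveal the $hT$ placements of its points one at a time. Call a placement a collision if its bin already holds a point of $\Delta$. Each placement is a collision with conditional probability at most $1/16$.

The probability of at least $hT/4=5rh$ collisions is therefore at most

$$\binom{hT}{hT/4}16^{-hT/4}\le(e/4)^{5rh}\le N^{-2h}.$$

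Summing over all $\Delta$ gives at most $\sum_{h\ge1}N^{-h}<1$. So for some choice of the partitions, every $\Delta$ has fewer than $hT/4$ collisions.

A bin holding $l\ge2$ points of $\Delta$ accounts for $l-1\ge l/2$ collisions. Hence fewer than $hT/2$ placements share a bin with another point of $\Delta$. Each remaining placement gives a part that meets $\Delta$ in exactly one point. ∎
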